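# Failure of specialization of softmax attention heads: an exponential lower bound in the single-location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the high-dimensional single-location model, softmax attention heads trained by SGD are predicted to move together at first and to specialize after about $D\log D$ samples, where $D$ is the token dimension. We study how far this prediction extends. In the first part, we add rare outliers to the flipping spike distribution and prove that all the heads collapse onto one key. The loss stays arbitrarily close to that of uniform attention for $e^{cD}$ samples, even with $e^{cD}$ heads, although one head can solve the task. Collapse also occurs when the signal mean is arbitrarily small. For sequences of length $L\ge31$, the exact threshold on the signal variance above which this can happen is $L/(L-3)$. In the second part, we show that normalizing the heads jointly removes the obstruction. On the same data, gradient flow trains Bayes-softmax attention with two or more heads to arbitrarily small loss in time $O(\log D)$.

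## I. Introduction

The heads of an attention layer are useful together only if training makes them different. In practice many remain redundant [6]. It is therefore natural to ask which properties of the data and of the architecture guarantee that the heads separate.

Sagitova, Duranthon and Zdeborová [1] study this question in a multi-feature version of single-location regression [2, 3]. They describe a fast phase in which all heads follow the mean signal. Specialization then occurs at a time of order $\log D$, provided that the mean and the initialization are small [1, Prop. III.4]. Their simulations suggest that the smallness assumptions are unnecessary, and they conjecture that the transition is sharp. They also introduce Bayes-softmax attention and show that it can represent the Bayes estimator. Specialization has since been analyzed for empirical risk minimization in the same model [4], and a similar succession of phases appears in [5].

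Here we construct signal distributions for which the second phase never begins. The heads are driven together to a point where the softmax saturates on rare sequences, and where every way of separating them slightly increases the loss. The examples show that [1, Prop. III.4] needs a further hypothesis for the softmax, even at small mean. They also reveal an advantage of Bayes-softmax that concerns optimization, on a task that both activations can represent.

Several ingredients have a history. The second-order test for duplicated units is due to Fukumizu and Amari [7]; see also [8, 9]. Saturation is a classical source of local minima for a single neuron [10], and we control SGD by the ODE method of stochastic approximation [15]. The closest earlier results are failures of wide ReLU networks on low-dimensional data [11, 12]. In particular, Boursier and Flammarion [12] obtain failure at every width from small initialization, by a mechanism tied to the non-smooth activation. Our model is smooth, the trap is a nondegenerate local minimum, and the bound holds for SGD on fresh samples. We know of no earlier exponential lower bound for training in the single-location model. Mean-field convergence results [13, 14] send the width to infinity at fixed dimension, which lies outside our range $H\le e^{cD}$.

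The paper makes three contributions.

1. We prove that SGD on softmax attention can need exponentially many samples or heads to improve appreciably on uniform attention (Proposition 1). For a bounded number of heads, gradient flow can fail at every initialization scale (Proposition 3).
2. We determine when a vanishing mean excludes such traps. The threshold is exact for $L\ge31$ (Proposition 2).
3. We prove that Bayes-softmax cannot keep two identical heads at a local minimum while a signal direction is missed (Proposition 4), and that it learns our hard distribution (Proposition 5).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1_F$ for the all-ones vector. We set $n=L-1$ and $u=(1,0,\dots,0)\in\mathbb R^L$. The softmax on $\mathbb R^L$ is $\sigma$, and $J(a)=\mathrm{Diag}(a)-aa^\top$. Finally,
$$s(y)=\frac{e^y}{e^y+n},\qquad \psi(y)=s(y)\big(1-s(y)\big)^2 .$$
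Positive constants $c,C$ may change from line to line and never depend on $D$.

## II. Task and data model

### A. Probabilistic model of data

We use the model of [1]. Spikes $k_1^*,\dots,k_F^*\sim\mathcal N(0,I_D/D)$ are drawn once. Each sequence has a uniform index $\ell^*\in[L]$ and weights $\theta\sim P_\theta$ on $\mathbb R^F$. Its tokens, the rows of $X\in\mathbb R^{L\times D}$, are
$$X_\ell=\delta_{\ell,\ell^*}\sum_f\theta_fk_f^*+Z_\ell,\qquad Z_\ell\sim\mathcal N(0,I_D)\ \text{independent}.$$
The label is $X_{\ell^*}$. The parameters $L$, $F$ and $P_\theta$ do not depend on $D$.

**Flipping spike with outliers.** Let $f$ be uniform on $[F]$ and take
$$\theta=\begin{cases}\sqrt\nu\,e_f&\text{with probability }1-p,\\-M\,e_f&\text{with probability }p.\end{cases}\tag{1}$$
At $p=0$ this is the flipping spike that [1] uses for $F>2$. We parametrize (1) by
$$\rho=\frac{\sqrt\nu}{M},\qquad \kappa=\frac{pM}{(1-p)\sqrt\nu},\qquad \zeta=\frac{F}{\sqrt\nu\,M}.$$
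Thus $p/(1-p)=\kappa\rho$. At $\kappa=1$ the mean vanishes and the covariance is $I_F/\zeta$. Since $M$ is independent of $D$, an outlier token has norm $(1+o(1))\sqrt D$, like every other token.

### B. Learning with attention

Given keys $k_1,\dots,k_H\in\mathbb R^D$, the prediction is $X^\top a$, with one of two choices of attention weights.

**Softmax:** $a=\frac1H\sum_h\sigma(Xk_h)$.

**Bayes-softmax:** $a_\ell\propto\sum_he^{k_h\cdot X_\ell+b_h}$, normalized so that $\sum_\ell a_\ell=1$.

As in [1], the keys start independently from $\mathcal N(0,\eta^2I_D/D)$ and the biases from $0$. SGD uses learning rate $\gamma$, fresh batches of size $N_b$, and the loss $D^{-1}|X_{\ell^*}-X^\top a|^2$.

By permutation symmetry we set $\ell^*=1$. The sample loss is then $(u-a)^\top G(u-a)$, where $G=XX^\top/D\to I_L$. In the limit the spikes are orthonormal, and we identify them with $e_1,\dots,e_F\in\mathbb R^D$. This gives the population loss of [1, Prop. III.1],
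$$\mathcal E=\mathbb E\,|u-a|^2,\qquad X=u\theta^\top+Z .\tag{2}$$
*Gradient flow* means the flow of (2) in the keys and biases, with time $\tau$ and $D>F$. Statements about *SGD* concern the original model at finite $D$. Uniform attention has loss $1-1/L$.

## III. Dynamics of the softmax heads

In the time $t=2\tau/H$, the softmax gradient flow is
$$\dot k_h=V_h:=\mathbb E\,X^\top J\big(\sigma(Xk_h)\big)(u-a).$$
Let $\mathcal E_1$ be the loss with one head, and let $k^\circ(t)$ be its trajectory from $0$. At a common key $k$, define the *splitting matrix* [7, 8]
$$S(k)=\mathbb E\sum_\ell\big(u-\sigma(Xk)\big)_\ell\,\nabla_k^2\sigma(Xk)_\ell .$$
Moving the keys to $k+d_h$, with $\sum_hd_h=0$, changes the loss by $-\frac1H\sum_hd_h^\top S(k)d_h$ to second order.

We call a boundedly supported $P_\theta$ **trapping** if $k^\circ(t)$ converges to a point $k^\infty$ at which $S$ is negative definite on $\mathbb R^D$. This does not depend on $D$, because $S(k^\infty)$ is an $F\times F$ block together with a scalar on the remaining coordinates. A trap captures all the heads, with constants that depend on neither $H$ nor $D$.

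**Lemma 1 (Stability of a trap).** *Let $P_\theta$ be trapping. There are $\eta_0,\alpha,C>0$, depending only on $L$ and $P_\theta$, such that the following holds for $\eta\le\eta_0$.*

*(a) From any keys with $|k_h(0)|\le2\eta$, gradient flow satisfies $\max_h|k_h(t)-k^\circ(t)|\le C\eta e^{-\alpha t}$ for all $t$.*

*(b) For each $\delta>0$ there is $c>0$ with the following property. Suppose that*
$$D\ge1/c,\qquad H\le e^{cD},\qquad \gamma\le cH\min(1,N_b/D).\tag{3}$$
*With probability at least $1-e^{-cD}$, the SGD iterates satisfy*
$$\max_h|k_h^{(j)}-k^\circ(t_j)|\le C\eta e^{-\alpha t_j}+\delta,\qquad t_j=2\gamma j/H,$$
*for all $j\le e^{cD}/N_b$.*

Condition (3) includes both scalings singled out in [1]: $N_b=\Theta(D)$ with $\gamma=o(1)$, and $N_b=\Theta(1)$ with $\gamma=o(1/D)$. All proofs are in Appendix A. Our main lower bound is the following.

**Proposition 1 (Heads that never specialize).** *Let $L\ge3$, $F\ge1$ and $\varepsilon>0$. Take (1) with $\kappa=3/2$, $\nu\ge1$ and $\rho\le\rho_0(L,F,\varepsilon)$. This distribution is trapping. There are $\eta_0,c>0$, independent of $D$ and $H$, for which softmax attention has the following properties.*

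1. *For every $H$, gradient flow from keys of norm at most $2\eta_0$ sends all keys to the same $k^\infty$. Its loss is always at least $1-1/L-\varepsilon$.*
2. *If $\eta\le\eta_0$ and (3) holds, then with probability at least $1-e^{-cD}$ the population loss of SGD is at least $1-1/L-\varepsilon$ throughout the first $e^{cD}$ samples.*
3. *If $\nu\ge\nu_0(L,F,\varepsilon)$, some single softmax head has loss at most $\varepsilon$.*

The mechanism can be read on the line $k=-(w/M)\mathbf 1_F$. For small $\rho$, the force on $w$ is approximately proportional to
$$\Phi(w)=\kappa\,\frac{\psi(w)}{\psi(0)}-1-\zeta w .\tag{4}$$
The three terms come from the outliers, the ordinary spikes and the noise. The outliers win at first, and the heads stop only after $s(w)$ has passed $1/2$. There $s$ is concave, so separating the heads lowers their average attention on the outliers. The key has norm $O(1/M)$, too small to detect the ordinary spikes.

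**Small mean.** The argument for [1, Prop. III.4] assumes that a small mean keeps the heads near the origin during the first phase. This can fail, because the origin may be unstable to a common motion of the heads. Any fixed nonzero mean then triggers this motion in a time independent of $D$. Differences between the heads start at order $D^{-1/2}$ in the signal directions and have no time to grow.

Call a sequence of distributions *$\lambda$-centered* if their supports are uniformly bounded, their means tend to $0$, and their covariances tend to a matrix with largest eigenvalue $\lambda>0$. For $L\ge6$ put
$$\Lambda_L=\max\left\{\frac{L}{L-3},\ \frac{8n^2\log n}{L^3-8n^2}\right\}.$$

**Proposition 2 (Threshold at vanishing mean).**

*(a) Let $L\ge3$ and $\lambda(L-3)<L$. Along any $\lambda$-centered sequence, eventually $k^\circ(t)$ converges to a point of norm $O(|\mathbb E\theta|)$ at which $S$ has a positive eigenvalue. This point is a strict saddle for every $H\ge2$.*

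*(b) Let $L\ge6$ and $\lambda>\Lambda_L$. For every $F$ there is a $\lambda$-centered sequence of trapping distributions, all supported on the same $2F$ points, with covariances tending to $\lambda I_F$.*

*For $L\ge31$ one has $\Lambda_L=L/(L-3)$, so the two bounds match.*

For $F\ge2$, the distributions in (b) satisfy the covariance hypothesis of [1, Prop. III.4] and have arbitrarily small mean. By Lemma 1, their heads are $o(1)$ apart at times of order $\log D$, for every sufficiently small fixed $\eta$. That proposition therefore does not hold for the softmax and general $P_\theta$, and the transition of [1, Conjecture III.1] does not occur on these distributions. Part (a) gives a condition under which the expansion at the origin used in [1] is justified.

**Large initialization.** Increasing $\eta$ does not improve the angle between a random key and the signal space. If the distribution may depend on a bound on $H$, the assumption on $\eta$ can be dropped.

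**Proposition 3 (Failure at every initialization scale).** *Let $L\ge3$, $F,H_0\ge1$ and $\varepsilon>0$. There is a distribution (1) on which one softmax head can achieve loss at most $\varepsilon$, and which has the following property. For all $H\le H_0$, softmax gradient flow has loss at least $1-1/L-\varepsilon$ at all times, whenever the initial keys satisfy*
$$|k_h\cdot e_f|\le M^{-1}\sqrt{1+|k_h|^2}\qquad\text{for all }h\in[H],\ f\in[F].$$

Gaussian initialization satisfies this condition with probability tending to one as $D\to\infty$, uniformly in $\eta$. This includes the value $\eta=1$ used in the simulations of [1].

## IV. Escape via joint normalization

When all keys coincide, softmax and Bayes-softmax compute the same function. They respond differently when the keys separate. Softmax averages the heads after they saturate. Bayes-softmax first averages the exponentials, which are convex, and this has a consequence for all signal distributions.

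**Proposition 4 (Instability of duplicate heads).** *Let $L\ge2$ and let $P_\theta$ have moments of all orders. Consider a critical point of the Bayes-softmax loss at which two keys coincide. If some unit vector $e$ orthogonal to all the keys satisfies $\mathbb E(\theta\cdot e)^2>0$, then the Hessian has a negative eigenvalue.*

In particular, unless $P_\theta$ is supported on a line through the origin, every critical point with $H\ge2$ equal keys is a strict saddle. No assumption on the mean is needed. For $F\ge2$, Proposition 1 shows that the same statement is false for the softmax.

Leaving a saddle does not by itself give a good predictor. On our hard distribution we can follow the flow until the loss is small.

**Proposition 5 (Bayes-softmax learns the hard distribution).** *Fix $L,F,\rho$ and $\kappa=3/2$ as in Proposition 1. For every $H\ge2$ and $\varepsilon>0$ there are $\nu_1,\eta_1>0$ with the following property. If $\nu\ge\nu_1$ and $0<\eta\le\eta_1$, there is $C$ such that, for all large $D$, with probability at least $1-\varepsilon$ the Bayes-softmax gradient flow satisfies*
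$$\mathcal E\le\varepsilon\qquad\text{for all }\tau\ge C\log D .$$

Thus, with the same data, initialization and number of heads, one activation stays near the loss of uniform attention while the other approaches zero loss.

## V. Conclusion and limitations

Rare sequences can turn every softmax head into a copy of the same uninformative head. Neither a small mean nor exponentially many heads prevents collapse in general. Joint normalization removes the trap, which gives a reason to use Bayes-softmax even when the softmax is expressive enough.

Our examples do not contradict the behavior that [1] reports for its Gaussian and uncontaminated flipping spike distributions. The threshold at vanishing mean remains open for $4\le L\le30$. Propositions 3 and 5 concern gradient flow, and Proposition 5 requires a strong signal and a small initialization. We have not treated softmax-1, learned value weights, adaptive optimizers, or learning rates beyond (3).

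## Appendix A: Proofs

### 1. Stability of a trap

**Proof of Lemma 1.** For $d=(d_h)$ with mean $\bar d$, set $\|d\|_*=|\bar d|+\max_h|d_h-\bar d|$. This lies between $\max_h|d_h|$ and $3\max_h|d_h|$.

All derivatives of $\sigma$ are bounded, and $|Xe|$ is uniformly sub-Gaussian over unit vectors $e$. Hence $V=(V_h)$ and its first two derivatives are bounded in $\|\cdot\|_*$, uniformly in $H$ and $D$. Its derivative at the common key $k^\infty$ is
$$(Ad)_h=Sd_h-\Gamma\bar d,\qquad \Gamma=\mathbb E\,X^\top J^2X\succeq0 .$$
So $A$ acts by $S$ on the deviations $d_h-\bar d$ and by $S-\Gamma$ on the mean. Choosing $\alpha$ with $S\preceq-2\alpha I$ gives $\|e^{At}d\|_*\le e^{-2\alpha t}\|d\|_*$.

*A perturbed flow.* Consider a continuous path
$$k(t)=k(0)+\int_0^tV(k(t'))\,dt'+W(t),$$
with $|k_h(0)|\le2\eta$ and $|W_h(t)-W_h(t')|\le\delta$ whenever $|t-t'|\le1$. Put $d_h=k_h-k^\circ$. The drift of $d$ differs from $Ad$ by at most
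$$C\big(|k^\circ-k^\infty|+\|d\|_*\big)\|d\|_* .$$
Choose $T$ and $d_0$ so that this is at most $\alpha\|d\|_*$ when $t\ge T$ and $\|d\|_*\le d_0$.

On $[0,T]$, Grönwall's inequality gives $\|d\|_*\le C(\eta+\delta)$. Integration by parts on successive unit intervals gives $\|\int_T^te^{A(t-t')}dW(t')\|_*\le C\delta$. Therefore, while $\|d\|_*\le d_0$,
$$\|d(t)\|_*\le e^{-2\alpha(t-T)}\|d(T)\|_*+C\delta+\alpha\int_T^te^{-2\alpha(t-t')}\|d(t')\|_*\,dt' .$$
A second application of Grönwall's inequality yields
$$\|d(t)\|_*\le C(\eta e^{-\alpha t}+\delta).\tag{5}$$
For small $\eta$ and $\delta$ this stays below $d_0$, so it holds at all times. Taking $W=0$ proves (a).

*SGD.* Put $\beta=2\gamma/H$. One step adds to $k_h$ the batch average of $\beta g_h$, where
$$g_h=X^\top J\big(\sigma(Xk_h)\big)\,G\,(u-a).$$
Fix a small $\delta'>0$. For large $D$, each of the following events fails with probability at most $e^{-c'D}$, where $c'=c'(\delta')$:

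- the spikes are within $\delta'$ of an orthonormal family, which we call $(e_f)$;
- a given initial key has norm at most $2\eta$;
- a given sample has $\|G-I\|\le\delta'$.

Condition on good spikes and initial keys. For $c$ small, a union bound lets us replace $g_h$ by $\hat g_h=g_h\mathbf 1\{\|G-I\|\le\delta'\}$ on the first $e^{cD}$ samples. As long as $\|d\|_*\le d_0$, the keys are bounded and $|\mathbb E\hat g_h-V_h|\le C\delta'$ for large $D$.

For a unit vector $e$ we have $|e\cdot\hat g_h|\le C|Xe|$. Consider the martingale part of the updates over at most $2+1/\beta$ consecutive steps. Its projection on $e$ is sub-Gaussian with variance proxy $C\beta/N_b$. Using a $1/2$-net of the sphere, its norm exceeds $\delta'$ with probability at most
$$5^D\exp\!\big(-\delta'^2N_b/(C\beta)\big)\le e^{-D},$$
provided that $c$ in (3) is small. There are at most $e^{3cD}$ choices of a head and a window.

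Outside these events, each step moves a key by at most $C\beta+\delta'$. The linear interpolation of the iterates is then a perturbed flow with $\delta=C(\delta'+\beta)$, up to the first exit from $\|d\|_*\le d_0$. By (5) there is no such exit. Taking $\delta'$ and then $c$ small proves (b). ∎

### 2. The one-head flow and its splitting matrix

For $z\sim\mathcal N(0,I_L)$ define
$$\mathcal R(y,v)=\mathbb E\,|u-\sigma(yu+\sqrt v\,z)|^2,\qquad\text{so that}\qquad \mathcal E_1(k)=\mathbb E\,\mathcal R(k\cdot\theta,|k|^2).$$
By the heat equation, $\mathcal R$ is smooth up to $v=0$ and has bounded derivatives. We have $\mathcal R(y,0)=\frac Ln(1-s)^2$ and $\mathcal R(0,v)=1-\frac1L+\frac n{L^2}v+O(v^2)$. Thus
$$\partial_y\mathcal R(y,0)=-\frac{2L}n\psi(y),\quad \partial_v\mathcal R(0,0)=\frac n{L^2},\quad \psi(0)=\frac{n^2}{L^3},\quad \psi'=\psi\,(1-3s).\tag{6}$$

Let $B=\sum_\ell(u-\sigma)_\ell\nabla^2\sigma_\ell$, an $L\times L$ matrix function of the scores. For a unit vector $e$ we have $e^\top Se=\mathbb E\,(Xe)^\top B(Xk)(Xe)$. Gaussian integration by parts gives
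$$e^\top Se=\mathbb E\big[B_0\,(\theta\cdot e)^2+B_1\,(\theta\cdot e)(k\cdot e)+B_2\,(k\cdot e)^2+B_3\big].\tag{7}$$
The $B_i$ are bounded functions of $(y,v)=(k\cdot\theta,|k|^2)$ with bounded derivatives. In particular, $B_0=\mathbb E_zB_{11}$ and $B_3=\mathbb E_z\operatorname{tr}B$.

At the scores $yu$ we have $u-\sigma=(1-s)(1,-\frac1n,\dots,-\frac1n)$. Since $\sum_\ell\sigma_\ell=1$, this gives $B=\frac Ln(1-s)\nabla^2\sigma_1$. Direct differentiation gives the Laplacian $\operatorname{tr}\nabla^2\sigma_\ell=2\sigma_\ell(|\sigma|^2-\sigma_\ell)$. Hence
$$B_0(y,0)=\frac Ln\,\psi\,(1-2s),\qquad B_3(y,0)=-\frac{2L}n\,\psi\,\frac{e^y-1}{e^y+n}.\tag{8}$$

At $y=0$, exchangeability gives $\mathbb E\operatorname{tr}\nabla^2\sigma_1=0$. Therefore $B_3(0,v)=2\,\mathbb E[\sum_\ell\sigma_\ell^3-|\sigma|^4]=2nv/L^3+O(v^2)$. Together with (8),
$$B_3(y,v)=\frac{2n}{L^3}(v-y)+O(y^2+v^2).\tag{9}$$

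**Lemma 2 (A criterion for trapping).** *Fix $L\ge3$, $F$, $\kappa_0\in[1,3/2]$ and $\zeta_0\in[0,1]$, and let $\Phi_0$ be (4) at these values. Suppose that $\Phi_0>0$ on $(0,\log n]$, and that $\Phi_0(0)>0$ or $\Phi_0'(0)>0$. Then (1) is trapping whenever $\kappa>1$ and $(\rho,\kappa,\zeta)$ is close enough to $(0,\kappa_0,\zeta_0)$.*

*Proof.* By symmetry, $k^\circ$ stays on the line $k=-(w/M)\mathbf 1_F$. There $v=\zeta\rho w^2$ and
$$\mathcal E_1=(1-p)\big[\kappa\rho\,\mathcal R(w,v)+\mathcal R(-\rho w,v)\big].\tag{10}$$
By (6),
$$\frac{d\mathcal E_1}{dw}=-\frac{2n}{L^2}(1-p)\rho\,\tilde\Phi(w),$$
where $\tilde\Phi=\Phi+O(\rho)$ in $C^1([0,2\log n])$ and $\tilde\Phi(0)=\kappa-1>0$ exactly. The hypotheses therefore give $\tilde\Phi>0$ on $[0,\log n]$.

On $[\log n,2\log n]$ we have $s\ge1/2$, so $\Phi_0'<0$. Also $\psi(2\log n)=\psi(0)/n$, so $\Phi_0(2\log n)\le-1/4$. Consequently $\Phi_0$ has a unique zero $w_0\in(\log n,2\log n)$. The flow converges to the first positive zero $w_*$ of $\tilde\Phi$. This zero satisfies $\tilde\Phi'(w_*)<0$ and tends to $w_0$ as the parameters tend to $(0,\kappa_0,\zeta_0)$.

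By (7), $S$ is block diagonal with respect to $\mathbb R^F$ and its orthogonal complement. We treat the two blocks in turn.

*Signal directions.* Let $e\in\mathbb R^F$. The last three terms of (7) have expectation $O(\rho)$, since $|k|\,\mathbb E|\theta|$, $|k|^2$ and $\mathbb EB_3$ are all $O(\rho)$. By (8), the first term is
$$\frac{1-p}{\zeta}\Big[\kappa\frac Ln\,\psi(w_*)\big(1-2s(w_*)\big)+O(\rho)\Big].$$
This is bounded above by a negative constant, because $s(w_0)>1/2$ and $\zeta$ is bounded.

*Noise directions.* On the complement, $S$ is the scalar
$$S_\perp=(1-p)\big[\kappa\rho B_3(w_*,v)+B_3(-\rho w_*,v)\big].$$
Insert (8), (9) and the stationarity relation $\kappa\psi(w_*)/\psi(0)=1+\zeta w_*+O(\rho)$. This gives
$$S_\perp=-\frac{2n}{L^3}(1-p)\rho\,\big[(1+\zeta w_*)\,Q(w_*)+O(\rho)\big],\qquad Q(w)=L\frac{e^w-1}{e^w+n}-w .$$
The function $Q=\frac Ln(Ls-1)-w$ is concave for $w\ge\log n$. Moreover,
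$$Q(\log n)=\sinh(\log n)-\log n>0,\qquad Q(2\log n)=2\,Q(\log n).$$
Hence $Q(w_0)>0$ and $S_\perp<0$. ∎

The quantities $\tilde\Phi$ and $S_\perp$ are also defined at $\zeta=0$, and the conclusions about $w_*$ and $S_\perp$ hold there too. We use this in the proof of Proposition 5.

**Proof of Proposition 1.** Apply Lemma 2 with $(\kappa_0,\zeta_0)=(3/2,0)$, noting that $\zeta=F\rho/\nu\le F\rho$. By (6), $\psi$ is unimodal, so it suffices to check positivity at the two endpoints. We have $\Phi_0(0)=1/2$. Since $\psi(\log n)=1/8$ and $\psi(0)\le4/27$, we also have $\Phi_0(\log n)\ge81/64-1>0$. The distribution is therefore trapping.

By (10), $\mathcal E_1(k^\circ(t))\ge1-1/L-C\rho$ for all $t$, with $C=C(L,F)$. The loss (2) is Lipschitz in $\|\cdot\|_*$, uniformly in $H$ and $D$. For the bounded keys and good spikes in the proof of Lemma 1, the finite-$D$ population loss differs from (2) by at most $2\,\mathbb E\|G-I\|+C\delta'$. Claims 1 and 2 follow from Lemma 1 after decreasing $\eta_0$, $\delta$ and $c$.

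For claim 3, take $k=\nu^{-1/4}\mathbf 1_F$. Its loss is at most $2p+\mathcal R(\nu^{1/4},F\nu^{-1/2})$. The first term is at most $3\rho$, and the second tends to $0$ as $\nu\to\infty$. ∎

**Proof of Proposition 2.** (a) By (6)–(8),
$$\nabla\mathcal E_1(0)=-\frac{2n}{L^2}\mathbb E\theta,\qquad \nabla^2\mathcal E_1(0)=\frac{2n}{L^2}\Big[I-\frac{L-3}L\,\mathbb E\theta\theta^\top\Big],\qquad S(0)=\frac{n(L-2)}{L^3}\,\mathbb E\theta\theta^\top .$$
Third derivatives are bounded uniformly along the sequence. So $\mathcal E_1$ is eventually uniformly strongly convex on a fixed ball around $0$, while its gradient at $0$ tends to zero. The flow thus converges to a point of norm $O(|\mathbb E\theta|)$. There $S=S(0)+o(1)$ has a positive eigenvalue.

(b) Take $(\kappa_0,\zeta_0)=(1,1/\lambda)$. The condition $\lambda>\Lambda_L$ says exactly that
$$\Phi_0'(0)=1-\frac3L-\frac1\lambda>0,\qquad \Phi_0(\log n)=\frac{L^3}{8n^2}-1-\frac{\log n}\lambda>0 .$$
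We have $\psi''=\psi\,(1-9s+12s^2)$, which changes sign once for $s\in(0,1/2]$, from positive to negative. So on $[0,\log n]$ the function $\Phi_0$ is first convex, possibly on an empty interval, and then concave. With $\Phi_0(0)=0$, the two inequalities give $\Phi_0>0$ on $(0,\log n]$.

Fix $\zeta=1/\lambda$ and a small $\rho$, which fixes the support, and let $\kappa\downarrow1$. Lemma 2 gives the required sequence.

Finally, $\Lambda_L=L/(L-3)$ is equivalent to $L^3/(8n^2)-1\ge(1-3/L)\log n$. The left side is at least $(n-5)/8$. At $n=30$ this equals $3.125$, while the right side is below $3.08$. For $n\ge30$, the derivative of the right side in $n$ is below $1/8$. ∎

### 3. Arbitrary initialization scale

**Proof of Proposition 3.** Here $c$ and $C$ depend only on $L$ and $F$, and we take $\nu,\kappa\ge1$. Fix a head and put
$$N=\sqrt{1+|k_h|^2},\qquad \chi=Xk_h,\qquad \sigma=\sigma(\chi),\qquad q=J(\sigma)(u-a).$$
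Then $\dot k_h=\mathbb E[\theta q_1]+\mathbb E[Z^\top q]$. We have $q_1=\sigma_1(u-\sigma)\cdot(u-a)$ and $1-a_1\ge(1-\sigma_1)/H$. Therefore
$$\frac{\sigma_1(1-\sigma_1)^2}{H}\le q_1\le2\sigma_1(1-\sigma_1),\qquad |q|\le\sqrt2\sum_{\ell\ne j}\sigma_\ell\sigma_j,\qquad \sigma_\ell\sigma_j\le e^{-|\chi_\ell-\chi_j|}.$$

For a standard Gaussian scalar $z$ and $Y=y+\sqrt2|k_h|z$, we have $|y|/(2N)\le|Y|/2+|z|$. Hence
$$\mathbb E\big[(1+|z|)e^{-|Y|}\big]\le e^{-|y|/2N}\,\mathbb E\big[(1+|z|)e^{|z|}e^{-|Y|/2}\big]\le\frac CN\,e^{-|y|/2N}.\tag{11}$$
Applying this to the differences $\chi_\ell-\chi_j$ gives $|\mathbb E Z^\top q|\le C/N$ and $|\dot k_h|\le C\kappa\sqrt\nu/N$.

Conditionally on $\theta$, with $y=k_h\cdot\theta$, we also have
$$N\,\mathbb E[q_1\mid\theta]\le Ce^{-|y|/2N},\qquad\text{and}\qquad N\,\mathbb E[q_1\mid\theta]\ge c/H\quad\text{if }|y|\le N.\tag{12}$$
The upper bound is (11). For the lower bound, write $\chi=yu+|k_h|z$ and restrict to $|z_\ell|\le1$ for $\ell>1$. Then $\chi_1-\log\sum_{\ell>1}e^{\chi_\ell}$ lies in $[-C,C]$ with probability at least $c/N$. On that event, $\sigma_1(1-\sigma_1)^2\ge c$.

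Set $\omega=-M(k_h\cdot e_f)/N$. On feature $f$, the outlier has $y=\omega N$ and the ordinary spike has $y=-\rho\omega N$. Differentiating $\omega$ gives
$$\frac{N^2}M\dot\omega=\frac{(1-p)\sqrt\nu}F\Big(\kappa N\,\mathbb E[q_1\mid\theta=-Me_f]-N\,\mathbb E[q_1\mid\theta=\sqrt\nu e_f]\Big)+O(1+\kappa\rho|\omega|).$$
Using (12), choose the parameters in the following order.

1. Take $\kappa$ a large multiple of $H_0$. The bracket is then at least $1$ at $\omega=-1$.
2. Take $\Omega\ge1$ with $C\kappa e^{-\Omega/2}\le c/(2H_0)$, and take $\rho\le1/(\kappa\Omega)$. The bracket is then at most $-c/(2H_0)$ at $\omega=\Omega$.
3. Take $\sqrt\nu$ at least a large multiple of $H_0$, so that the error term changes neither sign.

The region where $\omega\in[-1,\Omega]$ for all $h$ and $f$ is then invariant, and it contains the initial keys.

By (11), $\partial_y\mathbb E\sigma_1=\mathbb E\sigma_1(1-\sigma_1)\le C/N$. In the invariant region this gives $\mathbb Ea_1\le1/L+p+C\rho\Omega$. Cauchy–Schwarz and Jensen's inequality yield
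$$\mathcal E\ge\frac Ln(1-\mathbb Ea_1)^2\ge1-\frac1L-\varepsilon$$
for $\rho$ small. For $\nu$ large, the key $\nu^{-1/4}\mathbf 1_F$ has loss at most $\varepsilon$, as before. ∎

### 4. Bayes-softmax

**Proof of Proposition 4.** Suppose that $k_1=k_2$, and move these keys to $k_1+te^{-b_1}e$ and $k_2-te^{-b_2}e$. The effective score $\log\sum_he^{k_h\cdot x+b_h}$ of a token $x$ has zero first derivative at $t=0$. Its second derivative is $c\,\pi(x)(e\cdot x)^2$, where $c>0$ and $\pi(x)>0$ is the share of head $1$ in the sum. With $q=J(a)(u-a)$,
$$\frac{d^2\mathcal E}{dt^2}\Big|_{t=0}=-2c\,\mathbb E\sum_\ell q_\ell\,\pi(X_\ell)(e\cdot X_\ell)^2 .$$
The variables $e\cdot Z_\ell$ are independent of $\theta$ and of all the scores. The expectation therefore equals
$$\mathbb E\sum_\ell q_\ell\,\pi(X_\ell)+\mathbb E\big[q_1\,\pi(X_1)(\theta\cdot e)^2\big].$$
The first term is $-\frac12\partial_{b_1}\mathcal E=0$. The second is positive, because $q_1=a_1|u-a|^2>0$. ∎

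For Proposition 5 we first solve the noiseless problem with one feature. Let $\phi$ equal $1$ with probability $p$ and $-\rho$ otherwise. For $w\in\mathbb R^H$ put
$$A_\phi=\frac1H\sum_he^{\phi w_h},\qquad \mathcal G(w)=Ln\,\mathbb E_\phi\,(n+A_\phi)^{-2}.$$

**Lemma 3 (Noiseless convergence).** *Gradient flow of $\mathcal G$ from any non-constant $w$ satisfies $\mathcal G\to0$.*

*Proof.* All coordinates solve the same scalar equation
$$\dot w_h=c\,\mathbb E_\phi\big[\phi\,e^{\phi w_h}(n+A_\phi)^{-3}\big],$$
so their order is preserved. Let $w_+$ and $w_-$ be the largest and the smallest, and let $d=w_+-w_-$. The right side is increasing in $w_h$ for given $A_\phi$, so $d\ge d(0)>0$. Since $\max_\pm e^{\phi w_\pm}\ge A_\phi$, it follows that
$$\dot d\ge c'\,\mathbb E_\phi\big[A_\phi(n+A_\phi)^{-3}\big].\tag{13}$$

Only $\phi=-\rho$ contributes negatively to $\dot w_+$, and $e^{-\rho w_+}\le He^{-\rho d}A_{-\rho}$. Thus $\dot w_+\ge-Ce^{-\rho d}\dot d$. The right side is integrable, so $w_+$ is bounded below. Likewise $\dot w_-\le Ce^{-d}\dot d$, so $w_-$ is bounded above. Both $A_1$ and $A_{-\rho}$ are therefore bounded away from zero.

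The function $\mathcal G$ is nonnegative with bounded first and second derivatives, so $\dot w\to0$. By (13), both $A_1$ and $A_{-\rho}$ tend to infinity. ∎

**Proof of Proposition 5.** Put $\iota=1/M$, which tends to $0$ as $\nu\to\infty$ at fixed $\rho$. Write $k_h=(-\iota w_h,r_h)$ with $w_h\in\mathbb R^F$.

The loss depends on the $r_h$ only through their Gram matrix, so they stay in their initial span. Identify this span with $\mathbb R^H$ so that the matrix $r(0)$ is the square root of the initial Gram matrix. Then
$$w(0)=\frac{\eta}{\iota\sqrt D}\,\Xi,\qquad r(0)=\eta I_H+O_P(\eta/\sqrt D),\qquad b(0)=0,$$
where $\Xi\in\mathbb R^{H\times F}$ is standard Gaussian and independent of $r(0)$.

The scores are $\delta_{\ell,1}\phi\,w_{hf}+\iota\,w_h\cdot z_\ell+r_h\cdot\xi_\ell+b_h$, with independent standard Gaussian vectors $z_\ell$ and $\xi_\ell$. In the time $t=M^2\tau$, the state $x=(w,r,b)$ follows
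$$\dot x=U_\iota(x)=-\big(\nabla_w\mathcal E,\ \iota^2\nabla_r\mathcal E,\ \iota^2\nabla_b\mathcal E\big).$$
The field $U_\iota$ is smooth in $(\iota,x)$, including at $\iota=0$, and its derivatives in $x$ are bounded uniformly for $\iota\le1$. The loss is nonincreasing along the flow. At $\iota=0$ and $r=b=0$, it equals $F^{-1}\sum_f\mathcal G(w_{:f})$.

*Step 1: the symmetric trajectory.* Let $x^{\rm s}$ start from $(0,\eta I_H,0)$. By symmetry it stays in the subspace where all $w_{hf}$ equal one number $w$, where $r=r_1I+r_2\mathbf 1\mathbf 1^\top$, and where $b=0$. Let $x^\circ$ be this trajectory at $\eta=\iota=0$. By Lemma 2 at $\zeta=0$, it converges to the point $x_*$ with $w=w_*$ and $r=b=0$.

We claim that $x_*$ is a strict local minimum on this subspace at $\iota=0$. The effective scores there are $\delta_{\ell,1}\phi w+Y_\ell$, where the $Y_\ell$ are independent copies of
$$Y=r_3\bar\xi+\log\frac1H\sum_he^{r_1(\xi_h-\bar\xi)},\qquad r_3=r_1+Hr_2 .$$
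The two terms are independent. The second equals $\frac{r_1^2}{2H}\sum_h(\xi_h-\bar\xi)^2+O(|r_1|^3)$ in $L^3$. Thus, near $r=0$,
$$\operatorname{Var}Y\ge c\,(r_3^2+r_1^4),\qquad \mathbb E|Y-\mathbb EY|^3=o(\operatorname{Var}Y).$$
A common shift of the scores has no effect, so Taylor expansion gives
$$\mathcal E=\mathbb E_\phi\mathcal R(\phi w,0)+\big(\mathbb E_\phi\,\partial_v\mathcal R(\phi w,0)+o(1)\big)\operatorname{Var}Y .$$
The first term has a strict local minimum at $w_*$. Since $\partial_v\mathcal R(y,0)=\operatorname{tr}J^2-B_3(y,0)$, we have $\mathbb E_\phi\,\partial_v\mathcal R(\phi w_*,0)\ge-S_\perp>0$. This proves the claim.

Every small sphere around $x_*$ in the subspace is thus a loss barrier, and it remains one for small $\iota$. Together with continuous dependence on bounded time intervals, this gives
$$\sup_{t\ge0}|x^{\rm s}(t)-x^\circ(t)|\to0\qquad\text{as }(\eta,\iota)\to0.\tag{14}$$

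*Step 2: growth of the perturbation.* Let $A=\nabla U_0(x_*)$. Its rows for $r$ and $b$ vanish. Its columns for $r$ vanish because the loss is even in $r$. Its columns for $b$ vanish because, at $w=w_*$ and $r=0$, the gradient in $w$ is zero for every $b$. So $A$ is symmetric.

Let $\Pi$ be the orthogonal projection on $\{\sum_hw_h=0,\ r=b=0\}$. By the formula for $\mathcal G$, the matrix $A$ acts on this space as a scalar $\mu>0$, proportional to $\mathbb E_\phi[\phi^2e^{\phi w_*}(n+e^{\phi w_*})^{-3}]$. It is negative on common shifts of the $w_h$, because $\tilde\Phi'(w_*)<0$.

Put $\Delta=x-x^{\rm s}$. Let $\Delta_1$ solve the linearized equation along $x^{\rm s}$, with $\Delta_1(0)=\Delta(0)$. Assume $\varepsilon<1$, and choose $C_0$ so that, with probability at least $1-\varepsilon/2$,
$$|\Xi|\le C_0,\qquad |\Pi\Xi|\ge1/C_0,\qquad |r(0)-\eta I|\le C_0\eta/\sqrt D.\tag{15}$$
On this event, $\Delta(0)$ is a multiple of $(\Xi,O(\iota),0)$.

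Along $x^\circ$, the linearized flow from $(\Xi,0,0)$ keeps $r=b=0$. It eventually expands the $\Pi$ component and contracts the common shift. By (14), there is therefore a time $T$ such that, for all small $\eta$ and $\iota$, on the event (15),
$$|\Pi\Delta_1(T)|\ge|(I-\Pi)\Delta_1(T)|,\qquad \|\nabla U_\iota(x^{\rm s}(t))-A\|\le\mu/20\quad\text{for }t\ge T.$$

Within the cone given by the first inequality, the derivative of $|\Pi\Delta_1|$ is at least $0.9\mu|\Pi\Delta_1|$. The derivative of $|(I-\Pi)\Delta_1|$ is at most $0.1\mu|\Pi\Delta_1|$. The cone is thus invariant, and
$$|\Delta_1(t')|\le Ce^{-0.9\mu(t-t')}|\Delta_1(t)|\qquad(0\le t'\le t).\tag{16}$$

The linearized propagator has norm at most $Ce^{1.1\mu(t-t')}$, so
$$|\Delta(t)-\Delta_1(t)|\le C\int_0^te^{1.1\mu(t-t')}|\Delta(t')|^2\,dt' .$$
As long as $|\Delta|\le2|\Delta_1|$, (16) bounds the right side by $C|\Delta_1(t)|^2$, since $1.8>1.1$. By continuity there is $\delta_0>0$ such that
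$$|\Delta(t)-\Delta_1(t)|\le C|\Delta_1(t)|^2\qquad\text{whenever }|\Delta_1(t)|\le\delta_0.\tag{17}$$
These constants do not depend on $\eta$, $\iota$ or $D$.

*Step 3: every feature splits.* Condition on an $r(0)$ satisfying (15). Then $\Delta_1(t)$ is a Gaussian vector. For a small $\delta>0$, let $t_\delta$ be the first time at which $\mathbb E_\Xi|\Delta_1|^2=\delta^2$. The two growth bounds give $t_\delta\to\infty$ and $t_\delta=O(\log D)$.

Any Gaussian vector $Y$ in a fixed dimension, centered or not, satisfies
$$\mathbb P\big(|Y|\le c\,(\mathbb E|Y|^2)^{1/2}\big)\le Cc,$$
as one sees from its coordinate of largest second moment. With the cone condition, this gives $\mathbb E_\Xi|\Pi\Delta_1(t_\delta)|^2\ge c\delta^2$.

The $F$ columns of $\Pi\Delta_1(t_\delta)$ have the same law, by feature symmetry. Apply the Gaussian bound to each column, and Markov's inequality to $|\Delta_1|^2$. Outside a further event of probability $\varepsilon/2$, every column has norm at least $c_1\delta$ and $|\Delta_1(t_\delta)|\le C_1\delta$. The constants $c_1,C_1$ do not depend on $\delta$, $\eta$, $\iota$ or $D$.

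Now fix $\delta$ so small that (17) applies and its right side is at most $c_1\delta/2$. Then $w(t_\delta)$ lies in a compact set $K$, independent of $\eta$, $\iota$ and $D$, of matrices whose columns are all non-constant.

The $(r,b)$ part of $U_\iota$ carries a factor $\iota^2$. By (16) and (17), the $(r,b)$ part of $\Delta(t_\delta)$ is therefore $O(D^{-1/2}+\iota^2)$. With (14), this shows that $(r,b)(t_\delta)$ is as small as we wish for small $\eta,\iota$ and large $D$.

*Step 4: conclusion.* At $\iota=0$ and $r=b=0$, the columns of $w$ evolve independently. Lemma 3 shows that the loss decreases to $0$ from each point of $K\times\{0\}$. By Dini's theorem, it is at most $\varepsilon/2$ at one common time $T'$.

By continuous dependence on $[0,T']$, the true flow has loss at most $\varepsilon$ at time $t_\delta+T'=O(\log D)$, once $\eta$ and $\iota$ are small and $D$ is large. The loss does not increase afterwards. ∎
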